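# Minimax Regret for Wasserstein-Regularized Bandits via Monge–Ampère Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing a bandit policy by its KL divergence from a reference policy is known to reduce regret from $\sqrt T$ to $\operatorname{polylog}T$. We determine what happens when the penalty is the squared Wasserstein distance. For linear rewards with $\beta$-Hölder features on $\mathbb R^d$, the minimax regret is, up to logarithms, $T^{1/2}$ for $\beta\le2$, $T^{\beta/(3\beta-2)}$ for $2\le\beta\le4$, and $T^{2/5}$ for $\beta\ge4$. Polylogarithmic regret is therefore impossible in general even for infinitely differentiable features, although we show that it holds for analytic ones. For nonparametric rewards with $2\le\beta\le4$, the minimax regret is $T^{(\beta+d)/(3\beta+d-2)}$ up to logarithms. One optimistic rule attains all the upper bounds, with no concavity assumption on the reward. The main tool is a quantitative partial regularity estimate for the Brenier map that generates the optimal policy.

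## 1 Introduction

Many learning agents are trained to collect reward while staying close to a reference policy $\nu$. Their performance is measured by expected reward minus a penalty for departing from $\nu$. Two penalties are common.

- **(i) KL divergence.** The optimal policy reweights $\nu$. Suboptimality is quadratic in the reward error, and optimism gives polylogarithmic regret [10, 22]. Lee et al. [11] obtain polylogarithmic regret for other strongly convex regularizers, in a preference model with a feature diversity assumption.
- **(ii) Wasserstein distance.** The optimal policy moves the samples of $\nu$, so it uses the geometry of the action space and can leave the support of $\nu$. Such penalties appear in offline reinforcement learning [15, 20] and language model alignment [14]. However, $W_2^2(\cdot,\nu)$ is not strongly convex in total variation, and the optimal policy can have holes in its support.

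The analyses in (i) do not cover (ii). To our knowledge, it has been open whether a Wasserstein penalty gives any improvement over the rates that optimism attains without regularization. We settle this question for linear rewards on continuous actions, at every smoothness level, and for nonparametric rewards with $2\le\beta\le4$.

| Reward class | Bound from unregularized theory [1, 13] | Wasserstein penalty |
|---|---|---|
| Linear, $\beta\le2$ | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{1/2})$ |
| Linear, $2\le\beta\le4$ | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{\beta/(3\beta-2)})$ |
| Linear, $\beta\ge4$ | $\tilde O(T^{1/2})$ | $\tilde\Theta(T^{2/5})$ |
| Linear, fixed analytic features | $\tilde O(T^{1/2})$ | $O(\log^3T)$ |
| Hölder ball, $2\le\beta\le4$ | $\tilde O(T^{(\beta+d)/(2\beta+d)})$ | $\tilde\Theta(T^{(\beta+d)/(3\beta+d-2)})$ |

The lower bounds hold once the allowed Hölder norm exceeds a constant multiple of the penalty weight.

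The argument runs as follows. The optimal policy is the image of $\nu$ under the Brenier map

$$x^*(y)=\arg\max_x\Big\{r(x)-\tfrac12|x-y|^2\Big\}.$$

Locating $x^*(y)$ requires the *gradient* of the reward $r$, while the learner observes only its *values*. We show that for most $y$, the optimal policy fills a whole ellipsoid around $x^*(y)$, shaped by the local curvature. Values observed on this ellipsoid determine the gradient in the norm that governs the regret. The rate is set by the mass of the remaining $y$, for which the policy may sit on a thin island.

### 1.1 Organization

Section 2 defines the problem and expresses suboptimality as a transport cost. Section 3 studies the geometry of the optimal policy. Section 4 gives a one-step inequality, the regret bounds, and the matching lower bounds. Proofs not given in the text are in the Appendix.

### 1.2 Notations

We write $|u|$ for the Euclidean norm and $|u|_H^2=u^\top Hu$. For a set $E$, $|E|$ is its volume and $\operatorname{avg}_E$ is the Lebesgue average over it. For $\beta>0$, let $k$ be the largest integer strictly below $\beta$, and put

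$$[f]_\beta=\sup_{x\ne z}\frac{\|\nabla^kf(x)-\nabla^kf(z)\|}{|x-z|^{\beta-k}},$$

where $\|\cdot\|$ is the operator norm. The ball $\mathcal H(\beta,L)$ consists of the $f:\mathbb R^d\to\mathbb R$ with $[f]_\beta\le L$ and $\sup\|\nabla^jf\|\le L$ for $0\le j\le k$. It is compact under locally uniform convergence, and $\mathcal H(\beta',L)\subseteq\mathcal H(\beta,2L)$ for $\beta'\ge\beta$. Define

$$\kappa=\kappa(\beta)=\begin{cases}0,&\beta\le2,\\ 1-2/\beta,&2\le\beta\le4,\\ 1/2,&\beta\ge4.\end{cases}$$

Unless stated otherwise, constants $c,C>0$ depend only on $d,\beta,L$ and the constant $A$ below. We take $T\ge2$.

## 2 Wasserstein-Regularized Bandits

The unknown reward $r$ belongs to a known class $\mathcal R\subseteq\mathcal H(\beta,L)$. In round $t$, the learner selects a policy $\pi_t$, which is a probability measure on $\mathbb R^d$ with finite second moment. It draws $x_t\sim\pi_t$ and observes $r(x_t)+\varepsilon_t$, where $\varepsilon_t$ is conditionally centered and 1-sub-Gaussian. Set

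$$J_r(\pi)=\int r\,d\pi-\tfrac12W_2^2(\pi,\nu),\qquad \operatorname{Sub}_r(\pi)=\sup_{\pi'}J_r(\pi')-J_r(\pi),\qquad \operatorname{Reg}_T(r)=\mathbb E\sum_{t=1}^T\operatorname{Sub}_r(\pi_t).$$

This is the notion of regret in [10, 22], with the penalty changed. A penalty weight $\lambda\neq1$ is handled by dividing the rewards and the noise by $\lambda$.

**Assumption 2.1.** The reference has a Borel density, also written $\nu$, which vanishes outside $[-1,1]^d$ and is at most $A$. For every $s\in(0,1]$,

$$\nu\big\{y:\ \nu(y')<\nu(y)/A\text{ for some }y'\text{ with }|y'-y|\le s\big\}\le As.$$

We assume this throughout. For a suitable $A$, it holds for Lipschitz densities supported in the cube. It also holds for densities supported on a convex body in the cube and bounded above and below there, such as uniform and truncated Gaussian laws.

### 2.1 Illustrative Examples

Ignoring boundedness for a moment, let $r(x)=\langle\theta,x\rangle$. The optimal policy translates $\nu$ by $\theta$, and translating by $\theta'$ instead loses $|\theta-\theta'|^2/2$. This quadratic behavior suggests logarithmic regret.

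Now take $d=1$, and suppose that $r(x)-x^2/2$ has a middle peak that exceeds two outer peaks by about $s$. The optimal policy then places mass of order $s$ on an island of width about $s$. Tilting the middle peak by a slope $\pm s$ moves the island by about its own width, so guessing the wrong sign loses $s^3$ per round. The tilt changes the reward on the island by only $s^2$, so detecting it takes $s^{-5}$ rounds. At $s=T^{-1/5}$ the loss is $T^{2/5}$. Appendix C turns this calculation into a lower bound for every algorithm.

### 2.2 Connection to Bregman Divergences

Let $F(x)=|x|^2/2-r(x)$, which need not be convex, and let $\psi(y)=\max_x\{\langle x,y\rangle-F(x)\}$. Define the gap

$$D_r(y,x)=F(x)+\psi(y)-\langle x,y\rangle\ \ge0 .$$

Every zero of $D_r(y,\cdot)$ is a subgradient of the convex function $\psi$ at $y$. For almost every $y$, the zero is therefore unique and equals $x^*(y)=\nabla\psi(y)$. Thus $x^*$ is a Brenier map [4]. Let $\pi^*$ be the image of $\nu$ under $x^*$.

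**Lemma 2.2.** *The policy $\pi^*$ maximizes $J_r$. For every policy $\pi$,*

$$\operatorname{Sub}_r(\pi)=\min_\gamma\int D_r(y,x)\,d\gamma(y,x),$$

*where $\gamma$ ranges over couplings of $\nu$ and $\pi$. The $W_2$-optimal coupling attains the minimum for every $r$.*

*Proof.* Let $V=\int\max_z\{r(z)-|z-y|^2/2\}\,d\nu(y)$. Then

$$\int D_r\,d\gamma=V-\int r\,d\pi+\tfrac12\int|x-y|^2\,d\gamma .$$

The minimum over $\gamma$ is $V-J_r(\pi)$. It is nonnegative and vanishes at $\pi^*$. ∎

For smooth, strictly convex $F$, this is the representation of the Bregman divergence of $\frac12W_2^2(\cdot,\nu)$ as an average of Euclidean Bregman divergences. It is given by Deb and Liang [7, Appendix B]; see also Li [12]. Deb and Liang bound this divergence through uniform Hessian bounds on the potentials. Similarly, Sinha et al. [18] analyze the maximization defining $x^*$ when the penalty makes it strongly concave. Here $x^*$ may be discontinuous, so we need estimates that vary with $y$.

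## 3 Geometry of the Optimal Policy

In this section $r\in\mathcal H(\beta,L)$ with $2<\beta\le4$, and $D=D_r$. Proofs are deferred to Appendix A.

### 3.1 Quadratic Growth at Most Points

**Definition 3.1.** For $\tau\in(0,1]$, a point $y$ is *$\tau$-regular* if

1. $D(y,\cdot)$ has a zero $x^*(y)$ such that $D(y,x)\ge\tau|x-x^*(y)|^2$ for all $x\in\mathbb R^d$;
2. $\nu(y')\ge\nu(y)/A$ whenever $|y'-y|\le\tau$.

**Lemma 3.2.** *The set of points that are not $\tau$-regular has $\nu$-measure at most $C\tau$.*

This is a form of the classical weak-type estimate for the second derivatives of a convex function. The growth condition is global, so it also excludes distant actions that are almost optimal.

### 3.2 Ellipsoids inside the Support

The next result is the main geometric step. It converts growth at one point into regularity on an ellipsoid.

**Lemma 3.3.** *There are constants $c_0\in(0,1]$ and $C_0\ge1$ with the following property. Let $y$ be $\tau$-regular, and put $x^*=x^*(y)$, $H=\nabla^2F(x^*)$ and $\ell=\tau^{\beta/(\beta-2)}$. Then $H\succeq2\tau I$, and:*

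*(a) If $D(y,x)\le\ell$, then $|x-x^*|_H^2\le C_0D(y,x)$.*

*(b) If $|z-x^*|_H^2\le c_0\ell$, then $\frac12H\preceq\nabla^2F(z)\preceq2H$ and $|\nabla F(z)-y|\le\tau$. Moreover, $z$ is the unique minimizer of $D(\nabla F(z),\cdot)$.*

By (b), each point of the ellipsoid is the optimal action for a nearby reference point. The Monge–Ampère equation then shows that $\pi^*$ covers the ellipsoid, in the following sense.

**Lemma 3.4.** *The density of $\pi^*$ is at most $A(1+L)^d$. Fix $\tau\in(0,1]$ and $0<a\le c_0\tau^{\beta/(\beta-2)}$. For $\tau$-regular $y$, let*

$$E_y=\big\{z:\ |z-x^*(y)|^2_{\nabla^2F(x^*(y))}\le a\big\}.$$

*Then, for every Borel $q\ge0$,*

$$\int_{\{y\ \tau\text{-regular}\}}\operatorname{avg}_{E_y}q\ d\nu(y)\le4^dA\int q\,d\pi^* .$$

**Remark 3.5.** Affine normalization of sublevel sets is standard in Monge–Ampère theory [5], where one assumes a doubling or two-sided bound on the Monge–Ampère measure. We have no such bound. Instead, nonnegativity of $D(y,\cdot)$ controls its third derivative, a device familiar from Fefferman and Phong [9]. Known convexity estimates for $W_2^2(\cdot,\nu)$, such as [6], bound its Bregman divergence from below by a power of a Wasserstein distance. For regret we need an upper bound in terms of reward errors at the actions actually played.

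## 4 Regret Analysis

**Algorithm 1 (Optimistic transport).** In round $t$:

1. Form a nonempty closed confidence set $\mathcal C_t\subseteq\mathcal R$ from past observations.
2. Define
$$w_t(x)=\max_{f,f'\in\mathcal C_t}\{f(x)-f'(x)\},\qquad U_t(x)=\max_{f\in\mathcal C_t}f(x)+w_t(x).$$
3. Draw $y_t\sim\nu$ and play $x_t=\arg\max_x\{U_t(x)-|x-y_t|^2/2\}$.

The function $U_t$ is bounded and continuous, so the maximizer is almost surely unique, as in Section 2.2. Its conditional law is $\pi_t$. Confidence sets and their widths are standard [1, 17]. The extra copy of $w_t$ ensures that the played action is at least half as uncertain as $x^*(y_t)$.

### 4.1 A One-Step Inequality

**Lemma 4.1.** *Let $\beta>0$. Consider one round, drop the index $t$, and suppose that $r\in\mathcal C$. For every $b\in(0,1/2]$,*

$$\operatorname{Sub}_r(\pi)\le\frac Cb\int w^2\,\mathbf 1\{w>b\}\,d\pi+C\,b^{1+\kappa}\log(1/b).\tag{1}$$

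*Proof.* Fix $y$ for which both the played action $\hat x$ and the optimal action $x^*$ are unique, and put $\delta(y)=D_r(y,\hat x)$. By Lemma 2.2, it suffices to bound $\int\delta\,d\nu$.

*Step 1: optimism.* Choose $f_1,f_2,f_3\in\mathcal C$ with $U(\hat x)=(f_1+f_2-f_3)(\hat x)$, and let $g=f_1+f_2-f_3-r$. Then $g\in\mathcal H(\beta,4L)$ and $|g|\le2w$. Also $U-r\ge\max\{g,w\}$ everywhere, and $(U-r)(\hat x)=g(\hat x)$.

Since $\hat x$ maximizes $U-r-D_r(y,\cdot)$, comparison with $x^*$ gives

$$\delta(y)\le g(\hat x)-g(x^*),\qquad \delta(y)+w(x^*)\le2w(\hat x).\tag{2}$$

Write $W=\int w^2\mathbf 1\{w>b\}\,d\pi$. The points $y$ with $w(\hat x)>b$ contribute at most $2W/b$. On the set $S$ of remaining points, $\delta\le2b$. This proves (1) for $\beta\le2$. The case $\beta>4$ follows from $\beta=4$, so assume $2<\beta\le4$.

*Step 2: decomposition by regularity.* Put

$$h=b^{1/\beta},\qquad \Lambda=2C_0/c_0,\qquad \tau_j=2^j\Lambda h^{\beta-2}\quad(j\ge0).$$

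Note that $h^{\beta-2}=b^\kappa$. If $\tau_0>1$, then $2b\le2\Lambda b^{1+\kappa}$ and we are done. Otherwise, Lemma 3.2 shows that the points of $S$ that are not $\tau_0$-regular contribute at most $Cb^{1+\kappa}$.

Assign every other $y\in S$ to the set $S_j$, where $j$ is the largest index such that $\tau_j\le1$ and $y$ is $\tau_j$-regular. There are at most $C\log(1/b)$ such indices. We have $\nu(S_j)\le C\tau_j$: this follows from Lemma 3.2 if $\tau_{j+1}\le1$, and is trivial otherwise.

*Step 3: from values to gradients.* Let $y\in S_j$, $\tau=\tau_j$ and $a=c_0\tau h^2$. Use $H$, $\ell$ and $E_y$ from Section 3. Since $\tau\ge\Lambda h^{\beta-2}$,

$$\delta(y)\le2b\le\Lambda b\le\tau h^2\le\ell .$$

Thus $a\le c_0\ell$, and Lemma 3.3(a) gives

$$|\hat x-x^*|_H^2\le C_0\delta(y)\le2C_0b\le a.\tag{3}$$

On the unit ball, define $\tilde g(\xi)=g(x^*+\sqrt a\,H^{-1/2}\xi)$. As $\|\sqrt aH^{-1/2}\|\le h$, we have $[\tilde g]_\beta\le4Lb$. Hence $\tilde g$ is within $Cb$, in $C^1$ norm, of its Taylor polynomial, whose degree is at most three. All norms on such polynomials are equivalent, so

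$$\sup_{|\xi|\le1}|\nabla\tilde g(\xi)|^2\le C\big(\operatorname{avg}_{E_y}g^2+b^2\big).$$

By (2) and (3), $\delta(y)\le\sup|\nabla\tilde g|\,\sqrt{C_0\delta(y)/a}$. Let $q=w^2\mathbf 1\{w>2b\}$, so that $g^2\le4q+16b^2$. We obtain

$$\delta(y)\le\frac{C}{\tau_jh^2}\big(\operatorname{avg}_{E_y}q+b^2\big).\tag{4}$$

*Step 4: averaging.* The second inequality in (2) implies $\int q\,d\pi^*\le4W$. Integrating (4) with Lemma 3.4 gives

$$\int_{S_j}\delta\,d\nu\le\frac{CW}{2^jb}+\frac{Cb^2}{h^2}.$$

Since $b^2/h^2=b^{1+\kappa}$, summing over $j$ proves (1). ∎

### 4.2 Regret Bounds

For a known feature map $\phi:\mathbb R^d\to\mathbb R^K$, let $\mathcal R_\phi=\{\langle\theta,\phi\rangle:|\theta|\le1\}$. Appendix B specifies the confidence sets and proves the next three theorems.

**Theorem 4.2 (Linear rewards).** *Let $\beta>0$ and $\mathcal R_\phi\subseteq\mathcal H(\beta,L)$. Algorithm 1 with least-squares confidence ellipsoids satisfies*

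$$\sup_{r\in\mathcal R_\phi}\operatorname{Reg}_T(r)\le C\,K^{\frac{2+2\kappa}{2+\kappa}}\;T^{\frac1{2+\kappa}}\log^2T .$$

*The algorithm does not use $\beta$.*

The same algorithm does much better when no parameter can be hidden on a set of positive volume.

**Theorem 4.3 (Analytic features).** *Suppose also that $\beta>2$, and that $\langle\theta,\phi\rangle\ne0$ almost everywhere for each $\theta\neq0$. The latter holds, in particular, for linearly independent real-analytic features. Then*

$$\sup_{r\in\mathcal R_\phi}\operatorname{Reg}_T(r)\le C_\phi\log^3T,$$

*where $C_\phi$ may also depend on $\phi$.*

In this case the optimal policy supplies the kind of feature diversity that is assumed in [3, 11].

**Theorem 4.4 (Nonparametric rewards).** *Let $2\le\beta\le4$. Algorithm 1 with local polynomial confidence sets satisfies*

$$\sup_{r\in\mathcal H(\beta,L)}\operatorname{Reg}_T(r)\le C\,T^{\frac{\beta+d}{3\beta+d-2}}\log^2T .$$

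**Remark 4.5.** Lemma 4.1 concerns a single round. The proof of Theorem 4.2 therefore also covers contextual bandits, where an arbitrary context revealed before each round determines $\phi$ and $\nu$. It suffices that $L$ and $A$ are uniform over contexts.

### 4.3 Matching Lower Bounds

**Theorem 4.6.** *Let $\nu$ be uniform on $[-1,1]^d$, and let the noise be independent standard Gaussian. For every $\beta>0$ there are $L_0,c>0$, depending only on $\beta$ and $d$, such that the following hold for $L\ge L_0$.*

*(a) For every $T$ and $K\ge3$, there is a feature map with $\mathcal R_\phi\subseteq\mathcal H(\beta,L)$ on which every algorithm has*

$$\sup_{r\in\mathcal R_\phi}\operatorname{Reg}_T(r)\ge c\,T^{\frac1{2+\kappa}}.$$

*For $\beta\ge4$, a single $C^\infty$ feature map works for all $T$.*

*(b) If $2\le\beta\le4$, every algorithm has*

$$\sup_{r\in\mathcal H(\beta,L)}\operatorname{Reg}_T(r)\ge c\,T^{\frac{\beta+d}{3\beta+d-2}}.$$

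The proof is in Appendix C.

**Remark 4.7.** The per-round rate in (b) is $T^{-(1+\kappa)\beta/((2+\kappa)\beta+d)}$. This is also the classification rate of Audibert and Tsybakov [2] with margin exponent $\kappa$ under their mild density condition. We assume no margin condition: $\kappa$ is produced by the transport geometry.

## Discussion and Future Work

A Wasserstein penalty improves the worst-case regret exponent for linear rewards exactly when $\beta>2$, and the improvement stops at $\beta=4$. The following questions remain.

1. **Other nonparametric classes.** Our bounds for the full Hölder ball match for $2\le\beta\le4$. For $\beta>4$ the $T^{2/5}$ lower bound still applies, but we have not determined the exact exponent.
2. **Other parameters.** The rates are sharp in $T$ up to logarithms. We have not optimized the dependence on $K$, $L$ or $d$, and our constants can be exponential in $d$.
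3. **Computation.** Algorithm 1 solves a global nonconcave maximization in each round. We make no claim about its running time.

# Appendix

## A Proofs for Section 3

### Proof of Lemma 3.2

Assumption 2.1 handles the second condition of Definition 3.1. For the first, observe that

$$\psi(y)-|y|^2/2=\max_u\{r(y+u)-|u|^2/2\}$$

is bounded by $L$ and is $L$-Lipschitz.

The distributional Laplacian of $\psi$ is a nonnegative measure. Let $\mu$ be its restriction to $[-3,3]^d$. Testing against a fixed smooth cutoff shows that $\mu$ has mass at most $C$. Define

$$M(y)=\sup_{s>0}\frac{\mu(B(y,s))}{|B(y,s)|}.$$

The Hardy–Littlewood inequality for finite measures [19] states that $|\{M>m\}|\le C_d\,\mu(\mathbb R^d)/m$ for all $m>0$.

Let $y\in[-1,1]^d$ be a point where $\psi$ is differentiable. The function

$$Q(v)=\psi(y+v)-\psi(y)-\langle x^*(y),v\rangle$$

is convex and nonnegative. By the divergence theorem, justified by mollification, its mean over the sphere of radius $s\le2$ is

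$$\int_0^s\frac{\mu(B(y,u))}{\operatorname{area}(\partial B(y,u))}\,du\le\frac{M(y)s^2}{2d}.$$

For $0<|v|\le1$, convexity and nonnegativity give

$$Q(v)\le\operatorname{avg}_{B(v,|v|)}Q\le2^d\operatorname{avg}_{B(0,2|v|)}Q\le CM(y)|v|^2.$$

For $|v|\ge1$, we have $Q(v)\le|v|^2/2+2L|v|\le C|v|^2$. Hence $Q(v)\le m|v|^2$ for all $v$, where $m=C(1+M(y))$.

Since $F(x)\ge\langle x,y+v\rangle-\psi(y+v)$ for every $v$,

$$D(y,x)\ge\sup_v\{\langle x-x^*(y),v\rangle-Q(v)\}\ge\frac{|x-x^*(y)|^2}{4m}.$$

For small $\tau$, the growth condition can thus fail only where $M>c/\tau$, up to a null set. That set has $\nu$-measure at most $C\tau$. For the remaining $\tau$, the claim holds after enlarging $C$. ∎

### Proof of Lemma 3.3

Let $G(u)=D(y,x^*+u)$. Since $G(0)=0$ and $G(u)\ge\tau|u|^2$, we have $\nabla G(0)=0$ and $H\succeq2\tau I$. Taylor's theorem gives

$$G(u)=\tfrac12|u|_H^2+P(u)+R(u),\qquad|R(u)|\le L|u|^\beta,$$

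where $P$ is a cubic form, equal to zero if $\beta\le3$. Nonnegativity of $G(2u)$ removes the cubic term:

$$G(u)\ge G(u)-\tfrac18G(2u)\ge\tfrac14|u|_H^2-3L|u|^\beta .$$

Together with $|u|^2\le G(u)/\tau$, this yields

$$|u|_H^2\le4G(u)+12L\,(G(u)/\tau)^{\beta/2}.$$

Rescale by setting $\tilde G(\xi)=\ell^{-1}G(\sqrt\ell\,H^{-1/2}\xi)$. Since $\ell^{\beta/2-1}=\tau^{\beta/2}$, the last display becomes

$$|\xi|^2\le4\tilde G(\xi)+12L\,\tilde G(\xi)^{\beta/2}.$$

Put $C_0=4+12L$. If $\tilde G(\xi)\le1$, then $|\xi|^2\le C_0\tilde G(\xi)$, which proves (a). If $\tilde G(\xi)>1$, then $|\xi|^2\le C_0\tilde G(\xi)^2$, because $\beta\le4$. In both cases,

$$\tilde G(\xi)\ge C_0^{-1}\min\{|\xi|^2,|\xi|\}.\tag{5}$$

We turn to (b). We have $\nabla^2\tilde G(0)=I$ and

$$[\tilde G]_\beta\le L\,\ell^{-1}\big(\ell/(2\tau)\big)^{\beta/2}\le L .$$

If $\beta>3$, the inequalities $\tilde G(\pm\xi)\ge0$ bound the cubic Taylor term of $\tilde G$ by $1/2+L$ on the unit sphere. Hence $\|\nabla^3\tilde G(0)\|\le C$. For every $\beta\in(2,4]$, it follows that

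$$\|\nabla^2\tilde G(\xi)-I\|\le C|\xi|^{\min\{1,\beta-2\}}\qquad(|\xi|\le1).$$

Choose $c_1\in(0,1]$ so that $\frac12I\preceq\nabla^2\tilde G\preceq2I$ on $\{|\xi|\le c_1\}$, and define

$$\sqrt{c_0}=\min\Big\{\frac{c_1}{4C_0},\ \frac1{2\sqrt{1+L}}\Big\}.$$

Write $z=x^*+\sqrt\ell H^{-1/2}\zeta$ with $|\zeta|\le\sqrt{c_0}$. The Hessian comparison in (b) follows from the choice of $c_1$.

Let $v=\nabla\tilde G(\zeta)$, so that $|v|\le2|\zeta|$. Since $\ell\le\tau^2$ and $\|H\|\le1+L$,

$$|\nabla F(z)-y|=|\sqrt\ell\,H^{1/2}v|\le\tau .$$

Finally, consider the function $\tilde G(\xi)-\langle v,\xi\rangle$. On $\{|\xi|\le c_1\}$ it is strictly convex, and its minimum is attained at $\zeta$ and is at most zero. For $|\xi|\ge c_1$ it is positive, by (5) and $|v|\le c_1/(2C_0)$. So $\zeta$ is its unique global minimizer. Undoing the rescaling shows that $z$ is the unique minimizer of $D(\nabla F(z),\cdot)$. ∎

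### Proof of Lemma 3.4

Let $Z$ be the set of $z$ that uniquely minimize $D(\nabla F(z),\cdot)$. On $Z$, the $C^1$ map $\nabla F$ is injective with inverse $x^*$, and $\nabla^2F\succeq0$. Also, $x^*(y)\in Z$ for almost every $y$. The change of variables formula for injective Lipschitz maps [8] shows that $\pi^*$ has density

$$p(z)=\mathbf 1_Z(z)\,\nu(\nabla F(z))\det\nabla^2F(z).$$

This Monge–Ampère equation gives $p\le A(1+L)^d$.

Let $X$ be the image of the $\tau$-regular points under $x^*$. When $\nabla^2F(x)\succ0$, let $E(x)=\{z:|z-x|^2_{\nabla^2F(x)}\le a\}$. For $x\in X$ and $z\in E(x)$, Lemma 3.3(b) and Definition 3.1 imply that $z\in Z$ and

$$p(x)\le2^dA\,p(z),\qquad|E(z)|\le2^{d/2}|E(x)|,\qquad|x-z|^2_{\nabla^2F(z)}\le2a.$$

For fixed $z$, the last inequality confines $x$ to a set of volume $2^{d/2}|E(z)|$. Tonelli's theorem now gives

$$\int_X\frac{p(x)}{|E(x)|}\int_{E(x)}q(z)\,dz\,dx\le4^dA\int q(z)p(z)\,dz.\qquad∎$$

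## B Proofs for Section 4.2

We use two results from [1, Theorem 1 and Lemma 11]. Let $p_t\in\mathbb R^K$ be determined before $\varepsilon_t$, with $|p_t|\le1$, and let $V_t=I+\sum_{s<t}p_sp_s^\top$. Then

$$\sum_{t\le T}|p_t|^2_{V_t^{-1}}\le2K\log(1+T).\tag{6}$$

Moreover, with probability at least $1-\alpha$, for all $t\le T$,

$$\Big|\sum_{s<t}\varepsilon_sp_s\Big|^2_{V_t^{-1}}\le K\log(1+T)+2\log(1/\alpha).\tag{7}$$

Each confidence set below is defined by inequalities. If no member of $\mathcal R$ satisfies them, we use $\mathcal C_t=\mathcal R$. Let $\mathcal E_t$ be the event that $r$ satisfies the inequalities in round $t$. This event is determined before round $t$, and we will have $\mathbb P(\bigcap_t\mathcal E_t)\ge1-1/T$.

In every round, $\operatorname{Sub}_r(\pi_t)$ is at most the oscillation of $U_t-r$, which is at most $6L$. Lemma 4.1 therefore gives, for $b\in(0,1/2]$,

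$$\operatorname{Reg}_T(r)\le\frac Cb\,\mathbb E\sum_{t\le T}\mathbf 1_{\mathcal E_t}\,w_t(x_t)^2\,\mathbf 1\{w_t(x_t)>b\}+CTb^{1+\kappa}\log(1/b)+C.\tag{8}$$

### Proof of Theorem 4.2

Put $p_t=\phi(x_t)/L$ and $\hat\vartheta_t=V_t^{-1}\sum_{s<t}p_s\,(r(x_s)+\varepsilon_s)$. Define

$$\mathcal C_t=\big\{\langle\theta,\phi\rangle:\ |\theta|\le1,\ |L\theta-\hat\vartheta_t|_{V_t}\le\rho\big\},\qquad\rho=L+\sqrt{K\log(1+T)+2\log T}.$$

By (7), the events $\mathcal E_t$ all hold with probability at least $1-1/T$. On $\mathcal E_t$ we have $w_t(x_t)\le2\rho|p_t|_{V_t^{-1}}$, so (6) gives

$$\sum_{t\le T}\mathbf 1_{\mathcal E_t}w_t(x_t)^2\le CK^2\log^2T.\tag{9}$$

Take $b=(K^2/T)^{1/(2+\kappa)}$. If $b\le1/2$, the claim follows from (8). Otherwise it follows from $\operatorname{Reg}_T(r)\le6LT$. ∎

### Proof of Theorem 4.3

We may assume $\beta\le4$. The policy $\pi^*$ is supported in $\Omega=[-1-L,1+L]^d$, and its density is at most $\bar p=A(1+L)^d$.

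There is $\eta>0$ such that

$$\big|\{x\in\Omega:|\langle\theta,\phi(x)\rangle|\le\eta\}\big|\le1/(2\bar p)\qquad\text{for every unit vector }\theta.$$

Otherwise, take $\eta_n\to0$ and violating unit vectors $\theta_n\to\theta$. The limit superior of the corresponding sets has positive volume, and $\langle\theta,\phi\rangle$ vanishes on it, contrary to the hypothesis. Consequently,

$$\int\langle\theta,\phi\rangle^2d\pi^*\ge\eta^2|\theta|^2/2\qquad\text{for all }\theta .$$

Fix a round in which $\mathcal E_t$ holds, and let $W_t=\int w_t^2\,d\pi_t$. By (2), $\int w_t^2\,d\pi^*\le4W_t$. Any two parameters in $\mathcal C_t$ are therefore within distance $\sqrt{8W_t}/\eta$. Hence the function $g$ in (2) is $C_\phi\sqrt{W_t}$-Lipschitz. For $\tau$-regular $y$,

$$\tau|\hat x-x^*|^2\le\delta(y)\le C_\phi\sqrt{W_t}\,|\hat x-x^*|,$$

which gives $\delta(y)\le C_\phi W_t/\tau$.

Decompose over the levels $\tau=2^j/T\le1$, as in Step 2 of Lemma 4.1. By Lemma 3.2, each level contributes at most $C_\phi W_t$, and the points that are not $(1/T)$-regular contribute at most $C/T$. Thus

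$$\operatorname{Sub}_r(\pi_t)\le C_\phi W_t\log T+C/T.$$

Take expectations, sum over $t$, and use (9). Rounds in which $\mathcal E_t$ fails contribute at most $6L$ in expectation. ∎

### Proof of Theorem 4.4

We fit local polynomials as in [13], and keep only informative samples as in [21].

Since $-L\le U_t\le3L$, we have $|x_t-y_t|\le\sqrt{8L}$. All actions therefore lie in a fixed cube $\Omega$. Put $h=T^{-1/(3\beta+d-2)}$, and cover $\Omega$ by at most $Ch^{-d}$ disjoint cells of side $h$.

In a cell with center $z$, let $p(x)$ be the vector of monomials in $(x-z)/h$ of degree below $\beta$, scaled by a constant so that $|p|\le1$. By Taylor's theorem, $r=\langle\theta,p\rangle+e$ on the cell, with $|\theta|\le C$ and $|e|\le Ch^\beta$.

Each cell maintains $V=I+\sum pp^\top$ and the ridge estimate $\hat\theta$, both computed from its stored samples. For $x$ in the cell, let $s_t(x)=|p(x)|_{V^{-1}}$ and $\hat r_t(x)=\langle\hat\theta,p(x)\rangle$, evaluated before round $t$. We store the sample of round $t$ exactly when $s_t(x_t)>h^\beta$. This decision precedes $\varepsilon_t$, so (6) and (7) apply in each cell.

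By (6), the stored samples of a cell satisfy $\sum s_t(x_t)^2\le C\log T$. Their number is thus at most $Ch^{-2\beta}\log T$, and

$$\Big|\sum_{\text{stored}}p(x_s)e(x_s)\Big|_{V^{-1}}\le\Big(\sum_{\text{stored}}e(x_s)^2\Big)^{1/2}\le C\sqrt{\log T}.$$

Combine this with (7) and a union bound over the cells. With probability at least $1-1/T$, for all $t\le T$ and $x\in\Omega$,

$$|r(x)-\hat r_t(x)|\le\rho\,\big(s_t(x)+h^\beta\big),\qquad\rho=C\sqrt{\log T}.$$

Let $\mathcal C_t$ consist of the functions in $\mathcal H(\beta,L)$ that satisfy this inequality on $\Omega$, and put $b=4\rho h^\beta$. On $\mathcal E_t$, the inequality $w_t(x_t)>b$ implies that the sample is stored and that $w_t(x_t)\le4\rho s_t(x_t)$. The sum in (8) is therefore at most $Ch^{-d}\log^2T$.

For large $T$ we have $b\le1/2$, and (8) yields

$$\operatorname{Reg}_T(r)\le C\big(h^{-d-\beta}+Th^{2\beta-2}\big)\log^2T.$$

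This is the claimed bound. The remaining values of $T$ are absorbed into $C$. ∎

## C Proofs for Section 4.3

### C.1 A Testing Lemma

We use Assouad's method, as in [2, 16]. For $\sigma\in\{\pm1\}^N$, let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. A subscript $\sigma$ refers to the reward $r_\sigma$.

**Lemma C.1.** *Let $Y_1,\dots,Y_N$ be disjoint sets, each of $\nu$-measure $m/N$. Suppose that for every $\sigma$:*

*(a) $D_\sigma(y,x)+D_{\sigma^j}(y,x)\ge b$ for all $j$, all $y\in Y_j$ and all $x$;*

*(b) $\sum_j\int(r_\sigma-r_{\sigma^j})^2d\pi\le C_1b\,(\operatorname{Sub}_\sigma(\pi)+mb)$ for every policy $\pi$.*

*If $2C_1Tmb^2\le N$, then every algorithm has $\max_\sigma\operatorname{Reg}_T(r_\sigma)\ge Tmb/4$.*

*Proof.* We may assume that all the regrets are at most $Tmb$. Let $P_\sigma$ be the law of the whole interaction, including the learner's randomness. The chain rule for Gaussian noise and (b) give

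$$\sum_j\mathrm{KL}(P_\sigma\|P_{\sigma^j})\le C_1Tmb^2\le N/2.$$

By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}(P_\sigma,P_{\sigma^j})$ over $j$ is at most $1/2$.

Let $\gamma_t$ be the unique $W_2$-optimal coupling of $\nu$ and $\pi_t$, and put

$$Z_{\sigma,j}=\sum_t\int\mathbf 1_{Y_j}(y)\,D_\sigma(y,x)\,d\gamma_t .$$

Lemma 2.2 gives $\operatorname{Reg}_T(r_\sigma)\ge\sum_j\mathbb E_\sigma Z_{\sigma,j}$. By (a), the nonnegative variables $Z_{\sigma,j}$ and $Z_{\sigma^j,j}$ always sum to at least $Tmb/N$. Hence

$$\mathbb E_\sigma Z_{\sigma,j}+\mathbb E_{\sigma^j}Z_{\sigma^j,j}\ge\frac{Tmb}N\big(1-\mathrm{TV}(P_\sigma,P_{\sigma^j})\big).$$

Sum over $j$ and average over $\sigma$. ∎

For both constructions, fix a smooth, even, convex function $\Phi:\mathbb R\to\mathbb R$ with $\Phi=0$ on $[-1,1]$ and $\Phi'(u)=u$ for $|u|\ge2$. Then $u^2/2-\Phi(u)$ and all its derivatives are bounded.

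### C.2 Proof of Theorem 4.6 for $\beta\le4$

Let $2\le\beta\le4$. For an integer $n\ge1$, put $h=1/(2n)$ and $\tau=h^{\beta-2}$. Tile $[-\frac12,\frac12]^d$ by the $n^d$ cubes $z_j+[-h,h]^d$.

Fix a smooth function $\omega$ supported in $(-1,1)^d$, with $\omega(u)=u_1$ on $[-\frac12,\frac12]^d$. Choose $\alpha\in(0,\frac14]$ such that $\alpha|\nabla\omega|\le\frac12$ and $\alpha\|\nabla^2\omega\|\le\frac12$ everywhere. Define

$$r_\sigma(x)=(1-\tau)\Big(\frac{x_1^2}2-\Phi(x_1)\Big)+\alpha h^\beta\sum_j\sigma_j\,\omega\Big(\frac{x-z_j}h\Big).\tag{10}$$

Both terms have $\beta$-Hölder norm bounded independently of $h$ and $\sigma$. The second has Hessian norm at most $\tau/2$. Hence $\nabla^2F_\sigma\succeq(\tau/2)I$, and

$$D_\sigma(y,x)\ge\frac\tau4|x-x_\sigma^*(y)|^2.\tag{11}$$

*Condition (a).* Let

$$Y_j=\big\{(\tau v_1,v_2,\dots,v_d):\ v\in z_j+[-h/4,h/4]^d\big\}.$$

These sets are disjoint and have equal measure, with total $m=8^{-d}\tau$. If $y\in Y_j$ corresponds to $v$, then $x_\sigma^*(y)=v+\sigma_j\alpha he_1$, because $\nabla F_\sigma$ equals $y$ at that point. Whenever $\sigma_j\ne\sigma'_j$, (11) gives

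$$D_\sigma(y,x)+D_{\sigma'}(y,x)\ge\alpha^2h^\beta/2=:b.$$

*Condition (b).* The bumps have disjoint supports, so

$$\sum_j(r_\sigma-r_{\sigma^j})^2(x)\le Ch^{2\beta}\,\mathbf 1\{|x_1|\le\tfrac12\}.$$

If the first coordinate of $x_\sigma^*(y)$ lies in $[-1,1]$, then $|y_1|=|\partial_1F_\sigma(x_\sigma^*(y))|\le2\tau$. Thus $|x_1|\le\frac12$ and $|y_1|>2\tau$ imply $D_\sigma(y,x)\ge\tau/16\ge h^\beta/16$. It follows that

$$\mathbf 1\{|x_1|\le\tfrac12\}\le\mathbf 1\{|y_1|\le2\tau\}+16h^{-\beta}D_\sigma(y,x).$$

Integrating against the optimal coupling proves (b), with $C_1$ independent of $h$.

*Nonparametric rewards.* Take $N=n^d$. The requirement of Lemma C.1 becomes $Th^{3\beta+d-2}\le c$. The smallest $n$ satisfying it gives regret at least

$$cTh^{2\beta-2}\ge c'\,T^{(\beta+d)/(3\beta+d-2)}.$$

This proves part (b) of the theorem.

*Linear rewards.* Restrict to the two sign vectors whose coordinates are all equal. The same estimates verify Lemma C.1 with $N=1$ and the single set $\bigcup_jY_j$. The requirement becomes $Th^{3\beta-2}\le c$, and the regret is at least $c'T^{\beta/(3\beta-2)}$.

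The two rewards belong to $\mathcal R_\phi$ when the features are twice the two terms of (10), padded with zeros. For $\beta<2$, use the instance for $\beta=2$. This proves part (a) for $\beta\le4$, apart from the claim about a single feature map. ∎

### C.3 Proof of Theorem 4.6(a) for $\beta\ge4$

Our rewards depend only on $x_1$. The other coordinates add a nonnegative term to the gap, so it suffices to verify Lemma C.1 for $d=1$.

Fix two smooth functions:

- $\Psi\ge0$, supported in $[-\frac34,\frac34]$, with $\Psi(x)=x^2/2$ on $[-\frac12,\frac12]$;
- $\chi:\mathbb R\to[0,1]$, supported in $[-\frac12,\frac12]$, with $\chi=1$ on $[-\frac14,\frac14]$.

For $0<s\le1/64$ and $\sigma=\pm1$, put

$$F_\sigma(x)=\Phi(x)+\Psi(x)-s(2+\sigma x)\chi(x),\qquad r_\sigma(x)=x^2/2-F_\sigma(x).$$

Then $r_\sigma=\langle\theta_\sigma,\phi\rangle$, where

$$\phi(x)=2\big(x^2/2-\Phi(x)-\Psi(x),\ \chi(x),\ x\chi(x)\big),\qquad\theta_\sigma=(1/2,\ s,\ \sigma s/2).$$

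The feature map does not depend on $s$, and it is bounded together with all its derivatives.

*Condition (a).* Let $Y_1=[-s/2,s/2]$, so that $m=s/2$, and take $y\in Y_1$. On $[-\frac14,\frac14]$,

$$F_\sigma(x)-xy=x^2/2-(y+\sigma s)x-2s.$$

Its minimum on this interval is attained at $y+\sigma s$ and is at most $-2s$.

Elsewhere, $F_\sigma(x)-xy\ge-s$. For $\frac14\le|x|\le\frac12$, it is at least $\frac1{32}-\frac{11}4s\ge-s$. For $|x|\ge\frac12$, it is at least $\Phi(x)-|xy|\ge-2|y|\ge-s$.

Therefore $D_\sigma(y,x)=(x-y-\sigma s)^2/2$ on $[-\frac14,\frac14]$, and $D_\sigma(y,x)\ge s$ outside it. In either case, $D_++D_-\ge s^2=:b$.

*Condition (b).* Let $|x|\le\frac12$, and let $y$ be arbitrary. Comparing $x$ with the action $0$ gives

$$D_\sigma(y,x)\ge x^2/2-(s+|y|)|x|\ge x^2/4-(s+|y|)^2.$$

Comparing $x$ with the better of the actions $\pm1$, where $F_\sigma$ vanishes, gives

$$D_\sigma(y,x)\ge x^2/2-5s/2+|y|/2.$$

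Use the first bound when $|y|\le5s$ and the second otherwise. This yields

$$x^2\le4D_\sigma(y,x)+144s^2\,\mathbf 1\{|y|\le5s\}.$$

Since $(r_+-r_-)^2=4s^2x^2\chi^2$, integration against the optimal coupling gives

$$\int(r_+-r_-)^2d\pi\le Cs^2\big(\operatorname{Sub}_\sigma(\pi)+s^3\big),$$

which is (b).

Lemma C.1 applies with $N=1$ and $s=cT^{-1/5}$, for a sufficiently small $c$. Every algorithm therefore has regret at least $Ts^3/8\ge c'T^{2/5}$ on one of the two rewards. ∎
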